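# How Many Rounds Does It Take to Learn from a Proxy?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of replacing expert preferences by proxy preferences. Zhu et al. (2024) gave four conditions under which a proxy reduces the number of expert comparisons needed to align a language model. Their guarantee assumes that the proxy policy has been identified exactly. We remove this assumption and determine, up to logarithmic factors, every combination of expert comparisons, proxy comparisons and annotation rounds that achieves excess loss $\varepsilon^2$. With $K$ completions, prompt dimension $D'$ and latent dimension $D$, keeping the expert budget near its minimum takes

$$K^{\gamma^{T-1}}\varepsilon^{-(D'+2)}+K\varepsilon^{-(D+2)},\qquad \gamma=\frac{D}{D+D'+2},$$

proxy comparisons in $T$ rounds. In the worst case, an offline proxy dataset is of no help until it is large enough to learn every completion's reward separately. With $O(\log\log K)$ rounds, proxy comparisons can replace expert comparisons at a polylogarithmic exchange rate. A similar hierarchy persists when the decoder is known.

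## 1 Introduction

Preference data for Large Language Models (LLMs) often come from inexpensive raters whose judgements differ from those of experts. Zhu et al. (2024) identify a situation in which such data are useful despite this difference. Under their conditions, the proxy and true policies share an encoder into a $D$-dimensional space and a decoder out of it. The policies differ by a Lipschitz adapter placed between the two. Given the shared components, the expert sample complexity depends on $D$ and not on the prompt dimension $D'$.

The shared components must themselves be learned from noisy comparisons. Consider a clinic in which trainees provide most of the ratings. The trainees may treat two complaints identically, except for their opinion of one rarely proposed test. A specialist may treat the two complaints differently across many responses. The trainees' policy contains the distinction we need, but a random comparison almost never reveals it.

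The clinic could run a pilot study, find the revealing test, and ask about it next time. Finer distinctions may then depend on other tests, which vary with the coarse diagnosis. This leads us to ask: *how much proxy feedback, and how much interaction with the proxy, does the saving in expert feedback require?*

Our contributions are:

- We characterise the feasible expert and proxy budgets for every number of rounds (Theorem 4). The lower bounds apply to all learners, and their instances satisfy all four conditions with an adapter that is an isometry of reward vectors.
- We give a data collection procedure that attains these bounds. It uses the expert only through i.i.d. comparisons.
- We show that interaction still matters when the decoder is known (Theorem 6). The optimal proxy budget is then $\varepsilon^{-(D'+2)/(1-\gamma^T)}$, however large $K$ is, whereas i.i.d. proxy data must number at least of order $K\varepsilon^{-(D'+2)}$.

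## 2 Preliminaries

We identify prompts with their embeddings. They form a finite set $\mathcal X\subset[0,1]^{D'}$ with a known distribution $p_{\mathcal X}$. The completions are $[K]=\{1,\dots,K\}$, and the reference policy is uniform. We write $\|\cdot\|$ for the sup norm and $\|u\|_2^2=K^{-1}\sum_yu_y^2$.

**Policies as rows.** The *row* of a distribution $p$ on $[K]$ is $u_y=\beta\log(p(y)/p(1))$. This is the implicit reward of direct preference optimisation (DPO; Rafailov et al., 2023), normalised to vanish at completion 1. We also call completions *columns*.

Zhu et al. use the metric $d(p,p')=\|\beta\log(p/p')\|$. The vector $\beta\log(p/p')$ is a constant shift of $u-u'$, and zero lies between its smallest and largest entries. Since $u_1=u_1'=0$,

$$\tfrac12\|u-u'\|\le d(p,p')\le2\|u-u'\|.\tag{1}$$

**Preference feedback.** Let $a_x$ and $b_x$ be the rows of the proxy policy $\tilde\pi(\cdot|x)$ and the true policy $\pi^\dagger(\cdot|x)$. A proxy query $(x,y,y')$ returns an independent Bernoulli variable with mean $\sigma(a_{xy}-a_{xy'})$, where $\sigma$ is the logistic function. An expert query does the same with $b$.

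**Excess loss.** A policy with rows $f_x$ has excess population DPO loss

$$\mathcal E(f)=\mathbb E_{x,y,y'}\,\mathrm{kl}\big(\sigma(b_{xy}-b_{xy'}),\sigma(f_{xy}-f_{xy'})\big),$$

where $x\sim p_{\mathcal X}$ and $y,y'$ are independent and uniform. Pinsker's inequality and $\sigma'\le1/4$ give

$$2(\sigma(s)-\sigma(t))^2\le\mathrm{kl}(\sigma(s),\sigma(t))\le(s-t)^2/8.\tag{2}$$

In particular, $\mathcal E(f)\le\frac14\mathbb E_x\|f_x-b_x\|_2^2$.

**Rounds.** A *$T$-round protocol* submits $T$ batches of queries, each of which may address both raters. The size and contents of a batch may depend on earlier answers and on a random seed. In total, it makes at most $n$ expert queries and $\tilde n$ proxy queries. Offline datasets, whether i.i.d. or designed, correspond to $T=1$.

## 3 Conditions on Proxy Feedback

Fix $1\le D\le D'$ and $L\ge100$. Let $\mathcal V=\{v\in\mathbb R_{\ge0}^D:\sum_iv_i\le D\}$, a simplex containing $[0,1]^D$. The conditions of Zhu et al., with explicit constants, are as follows.

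**Condition 1** (Shared level sets). $a_x=a_{x'}$ if and only if $b_x=b_{x'}$.

**Condition 2** (Image inclusion). Each $b_x$ equals some $a_{x'}$.

**Condition 3** (Finite-dimensional encoding). There is a decoder $\phi$ on $\mathcal V$ whose image contains $\tilde\pi(\mathcal X)$, with $L^{-1}\|v-v'\|\le d(\phi(v),\phi(v'))\le L\|v-v'\|$.

**Condition 4** (Lipschitz adapter). The map $\tilde\pi(\cdot|x)\mapsto\pi^\dagger(\cdot|x)$ is $L$-Lipschitz in $d$.

A pair of policies is *admissible* if these conditions hold, all $a_x,b_x$ lie in $[-1,1]^K$, and $\tilde\pi$ is $L$-Lipschitz from $(\mathcal X,\|\cdot\|)$ to $d$. The last two requirements correspond to the bounded, embedding-Lipschitz class in Zhu et al.'s Theorem 6.

A triple $(n,\tilde n,T)$ is *feasible* if, for every $(\mathcal X,p_{\mathcal X})$, some protocol with these budgets has $\mathbb E\,\mathcal E\le\varepsilon^2$ on all admissible pairs.

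Throughout, $c,C>0$ depend only on $D,D',L$ and may change between occurrences. We assume $K\ge K_0$ and $\varepsilon\le\varepsilon_0$, for constants of the same kind. We write

$$A=\varepsilon^{-(D+2)},\quad P=\varepsilon^{-(D'+2)},\quad\gamma=\frac D{D+D'+2},\quad\Gamma_T=K^{\gamma^{T-1}},\quad\ell=\log\frac K\varepsilon.$$

Let $T_0\le C\log\log K$ be the least $T$ with $\Gamma_T\le2$.

By (1), admissible pairs satisfy

$$\|a_x-a_{x'}\|\le2L\|x-x'\|,\qquad\|b_x-b_{x'}\|\le4L\|a_x-a_{x'}\|.\tag{3}$$

A volume comparison in $\mathbb R^D$ gives the *packing bound*: for $r\le R$, a set of rows of $\phi(\mathcal V)$ with diameter at most $R$ and pairwise distances above $r$ has at most $C(R/r)^D$ elements.

Two features of the conditions matter with finite data. Condition 4 lets a change on one completion control a change on many completions. Condition 2 lets a response that the expert uses often appear under the proxy at only one prompt. We will see that the first difficulty fades gradually with the number of rounds, while the second disappears at two rounds.

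## 4 Adapting $\tilde\pi$ to $\pi^\dagger$ with Finite Data

We represent the encoder by a partition $\Pi$ of $\mathcal X$, and the decoder by a finite dictionary $\mathcal W\subset[-1,1]^K$. Their errors are

$$\eta_\Pi^2=\sum_{I\in\Pi}\min_u\sum_{x\in I}p_{\mathcal X}(x)\|a_x-u\|^2,\qquad\eta_{\mathcal W}^2=\max_x\min_{w\in\mathcal W}\|a_x-w\|_2^2.$$

The partition must be accurate on every completion for a typical prompt. The dictionary must be accurate on a typical completion for every prompt.

### 4.1 Stage 1: Learning the Shared Components

In the first round, we measure a few complete rows to form a codebook, and we locate every prompt coarsely. Each later round queries only the completions that distinguish a prompt's remaining candidate rows.

Refining the accuracy from $R$ to $r$ takes about $(R/r)^D$ completions, at $r^{-D'}$ prompts, with $r^{-2}$ comparisons each. We choose scales that equalise this cost. For $\theta=\gamma^{T-1}$ and a parameter $k\ge1$, set

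$$\rho_t=\varepsilon\,k^{(\gamma^{t-1}-\theta)/(D'+2)},\qquad B=k^\theta P.\tag{4}$$

Then $\rho_1\ge\dots\ge\rho_T=\varepsilon$. Since $(1-\gamma)D/(D'+2)=\gamma$,

$$k\rho_1^{-(D'+2)}=B,\qquad(\rho_{t-1}/\rho_t)^D\rho_t^{-(D'+2)}=B\quad(2\le t\le T).\tag{5}$$

**Proposition 1** (Encoder). *With $T$ rounds and $C\ell^4(\Gamma_TP+KA)$ proxy queries, one can construct a partition $\Pi$ with the following property. There is an event $\mathcal G$ of probability at least $1-\varepsilon^2$ on which $|\Pi|\le C\varepsilon^{-D}$, and $\mathbb E[\mathbf 1_{\mathcal G}\eta_\Pi^2]\le C\ell\varepsilon^2$.*

For the dictionary, we first compare prompts on random completions. We then measure one complete row from each group of similar prompts.

**Proposition 2** (Decoder). *With two rounds and $C\ell^2(P+KA)$ proxy queries, or one round and $C\ell KP$ proxy queries, one can construct $\mathcal W$ such that $\log|\mathcal W|\le C\ell$ and $\eta_{\mathcal W}^2\le C\ell\varepsilon^2$ with probability at least $1-\varepsilon^2$.*

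### 4.2 Stage 2: Learning the Adapter

Let $M=\lceil C\varepsilon^{-D}\rceil$ be large enough that the proxy rows have an $\varepsilon$-net of at most $M$ proxy rows. Let $\mathcal F$ contain the tables that are constant on each cell of $\Pi$ and have at most $M$ distinct rows, all from $\mathcal W$. We minimise the empirical DPO loss over $\mathcal F$ on $n$ fresh i.i.d. expert comparisons.

**Proposition 3** (Adapter). *For fixed $\Pi$ and $\mathcal W$, the minimiser $\hat f$ satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\varepsilon^2+\eta_\Pi^2+\eta_{\mathcal W}^2+\frac{1+|\Pi|\log M+M\log|\mathcal W|}n\Big).$$

*Proof.* Propositions 1–3 are proved in Appendix A.

## 5 Convergence Rates Analysis

Our main result shows that this procedure is optimal for every $T$. There is one requirement for each component of the policy.

**Theorem 4** (Feasible budgets). *For $\lambda>0$, consider the following requirements.*

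1. *Adapter: $n\ge\lambda A$.*
2. *Encoder: $n\ge\lambda P$ or $\tilde n\ge\lambda\Gamma_TP$.*
3. *Decoder: $n\ge\lambda KA$ or $\tilde n\ge\lambda F_T$, where $F_1=KP$ and $F_T=KA$ for $T\ge2$.*

*If all three hold with $\lambda=C\ell^C$, then $(n,\tilde n,T)$ is feasible. If $(n,\tilde n,T)$ is feasible, then all three hold with $\lambda=c^{\min\{T,\log\log K\}}\ge(\log K)^{-C}$.*

*Proof.* See Appendix C.1.

For fixed $T$, the lower bounds lose only a constant factor. The following consequence is immediate, with $\tilde\Theta$ hiding powers of $\ell$.

**Corollary 5** (Cost of the saving). *Without proxy data, the optimal expert budget is $\tilde\Theta(P+KA)$. If $C\ell^CA\le n\le\ell^{-C}\min\{P,KA\}$, the least feasible proxy budget in $T$ rounds is*

$$\tilde\Theta\big(K^{\gamma^{T-1}}P+KA\big).$$

For an LLM, $K$ is exponential in the response length, so one may hope to obtain the decoder from pretraining. Interaction remains necessary for the best rate.

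**Theorem 6** (Known decoder). *Suppose the learner is given $\phi$, and $K\ge\varepsilon^{-D}$. Consider the requirements*

$$n\ge\lambda A\qquad\text{and}\qquad\big(n\ge\lambda P\ \text{ or }\ \tilde n\ge\lambda P^{1/(1-\gamma^T)}\big).$$

*They are sufficient for feasibility with $\lambda=C\log^C(1/\varepsilon)$, and necessary with $\lambda=c^{\min\{T,\log\log(1/\varepsilon)\}}$. If the proxy queries are drawn i.i.d. from $p_{\mathcal X}$ and the reference policy, feasibility requires $n\ge cP$ or $\tilde n\ge cKP$.*

*Proof.* See Appendix C.2.

**Discussion.** When $T=1$ and $\tilde n<cKP$, Theorem 4 forces $n\ge c(P+KA)$. Up to logarithms, this is the cost of having no proxy at all. The threshold $KP$ is the cost of learning $K$ unrelated Lipschitz functions of the prompt. Thus the low-dimensional structure gives no worst-case saving in offline proxy data.

The proxy policy itself is easier to learn. Applying Corollary 5 to the pair $(\tilde\pi,\tilde\pi)$ shows that $\tilde O(P+KA)$ comparisons give excess proxy loss $\varepsilon^2$, and our estimator takes these i.i.d. Learning enough to *transfer* can therefore take about $K$ times as much offline data as fitting the proxy.

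For example, take $D=2$, $D'=4$ and $K=\varepsilon^{-2}$. A proxy can reduce the expert budget from $\varepsilon^{-6}$ to $\varepsilon^{-4}$, at the following cost, up to logarithms.

| Rounds | 1 | 2 | 3 | $T_0$ or more |
|---|---|---|---|---|
| Proxy comparisons | $\varepsilon^{-8}$ | $\varepsilon^{-6.5}$ | $\varepsilon^{-6.125}$ | $\varepsilon^{-6}$ |

More generally, let $K=\varepsilon^{-s}$ with $0<s\le D'-D$. In the range of Corollary 5, every additional round strictly improves the exponent. Reaching the fully sequential budget, up to logarithms, takes $(1+o(1))\log\log K/\log(1/\gamma)$ rounds.

## 6 Related Work

**Learning from proxy preferences.** The four conditions and the two-stage architecture are due to Zhu et al. (2024), who prove upper bounds with the shared components given. The closest finite-data result we know is that of Wang, Zhou and Ying (2026). They obtain minimax rates for transferring a linear score subspace from machine judges to humans, with i.i.d. comparisons and no prompts.

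Chen et al. (2022) choose source tasks adaptively for linear representation learning, and Jalan et al. (2025) compare active and passive sampling in transfer for matrix completion. Kim et al. (2026) separate on-policy from offline preference learning through poor coverage. In our instances, both policies have bounded density ratio to the reference for fixed $\beta$. The adapter requirement in Theorem 4 is the classical Lipschitz regression rate (Tsybakov, 2009). Our contribution is the joint dependence on proxy data and rounds.

**Limited adaptivity.** Active sampling does not improve the minimax rate of scalar Hölder regression (Castro et al., 2005). Our gain comes from choosing completions. Graf et al. (2025) find a discriminating feature and then use it to cluster items into two groups, with fully sequential queries. That idea underlies one step of our search. Cost-equalising schedules and $\log\log$ round counts are familiar from batched bandits (Gao et al., 2019; Feng et al., 2022), where the objective is regret.

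**Proof techniques.** The search combines minimum-distance estimation (Yatracos, 1985) with navigating nets (Krauthgamer and Lee, 2004). Lemma 7 adapts well-separated pair decompositions (Callahan and Kosaraju, 1995). Lemma 8 uses the outer extension construction found in Mahabadi et al. (2018), and Lemma 9 is Assouad's method. Lemma 10 follows the principle of pointer chasing (Nisan and Wigderson, 1993). Here the pointers are noisy, shared among nearby prompts, and constrained by Conditions 1–4.

## 7 Conclusion

Under the conditions of Zhu et al., the value of proxy feedback depends on how it is collected. We have determined this dependence for every number of rounds, up to logarithmic factors.

The results are worst-case statements for fixed dimensions, bounded rewards and a uniform reference policy. The round limit applies to both raters, and we do not address the computational cost of Stage 2. Prompt-dependent reference policies and the exact logarithmic factors remain open.

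## References

- P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *JACM*, 1995.
- R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NeurIPS*, 2005.
- Y. Chen, K. Jamieson and S. Du. Active multi-task representation learning. *ICML*, 2022.
- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- M. Graf, V. Thuot and N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209, 2025.
- A. Jalan, Y. Jedra, A. Mazumdar, S. S. Mukherjee and P. Sarkar. Optimal transfer learning for missing not-at-random matrix completion. arXiv:2503.00174, 2025.
- J. Kim, J. Yun, J. D. Lee and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
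- R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.
- S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.
- E. J. McShane. Extension of range of functions. *Bull. AMS*, 1934.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. *NeurIPS*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- C. Wang, F. Zhou and C. Ying. Optimal transfer learning for human preference scores from heterogeneous machine judges with application to LLM rankings. arXiv:2612.10590, 2026.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
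- Y. Zhu, D. A. de Souza, Z. Shi, M. Yang, P. Minervini, A. D'Amour and M. J. Kusner. When can proxies improve the sample complexity of preference learning? arXiv:2412.16475, 2024.

## A Proofs of Propositions 1–3

**Probes.** For $r\in[\varepsilon/4,1]$, partition $[0,1]^{D'}$ into dyadic cubes of the largest side length not exceeding $r/(4L)$. There are at most $Cr^{-D'}$ such *$r$-cubes*, and the partitions are nested. Fix a representative prompt in each nonempty cube. By (3), proxy rows within a cube differ by at most $r/2$.

To *probe column $y$ at scale $r$* in a cube, compare $y$ with completion 1 at the representative $\lceil C\ell r^{-2}\rceil$ times. Take the logit of the observed frequency and clip it to $[-1,1]$. By Hoeffding's inequality, this estimate is within $r$ of $a_{xy}$ for every $x$ in the cube, except with conditional probability $e^{-C'\ell}$. We may make $C'$ as large as needed.

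The procedures below make at most $e^{C\ell}$ probes. Hence the event $\mathcal G$ that all are accurate has probability at least $1-\varepsilon^2/2$. We bound costs on $\mathcal G$. Outside $\mathcal G$, a procedure that would exceed its budget stops and returns an arbitrary partition or dictionary.

Let $\mathcal S=\{2^j\varepsilon:j\ge0\}\cap(0,1]$, so that $|\mathcal S|\le C\ell$.

### A.1 Proof of Proposition 1

We may assume $T\le T_0$, by ignoring further rounds.

**Step 1. Build a codebook in round 1.** For each $s\in\mathcal S$, draw $m_s=\lceil s^{2-D}\varepsilon^{-2}\rceil$ prompts from $p_{\mathcal X}$ and probe all their columns at scale $s$. This costs $C\ell K\sum_sm_ss^{-2}\le C\ell KA$ queries. Keep a maximal subset $\mathcal C_s$ of the estimated rows with pairwise distances above $4s$, and set $\mathcal C=\bigcup_s\mathcal C_s$.

On $\mathcal G$, if two members of $\mathcal C_s$ are at distance $z$, their underlying proxy rows are at distance between $z/2$ and $3z/2$. The packing bound therefore applies to each $\mathcal C_s$. It follows that $|\mathcal C|\le C\varepsilon^{-D}$, and that $\mathcal C$ satisfies the packing bound with $C\ell$ in place of $C$.

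Let $h_x=\min_{u\in\mathcal C}\|a_x-u\|$. Split the proxy rows into at most $Cs^{-D}$ sets of diameter at most $s$, with masses $p_i$. On $\mathcal G$, if a draw at scale $s$ hits the set containing $a_x$, then $h_x\le6s$. For an independent $x\sim p_{\mathcal X}$, this gives

$$\Pr(\mathcal G,\ h_x>6s)\le\sum_ip_i(1-p_i)^{m_s}\le Cs^{-D}/m_s\le C\varepsilon^2/s^2.$$

Since $h_x\le2$, we have $h_x^2\le36\varepsilon^2+\sum_s144s^2\mathbf 1\{h_x>6s\}$. Thus

$$\mathbb E[\mathbf 1_{\mathcal G}h_x^2]\le C\ell\varepsilon^2.\tag{6}$$

**Step 2. Find a few distinguishing columns.**

**Lemma 7.** *On $\mathcal G$, let $U\subset\mathcal C$ have diameter at most $R$, and let $0<r\le R$. There is $J\subset[K]$ with $|J|\le C\ell^2(R/r)^D$ such that, whenever $u,u'\in U$ and $\|u-u'\|>r$, some $y\in J$ has $|u_y-u_y'|\ge\|u-u'\|/2$.*

*Proof.* For each $s=2^jr\le R$ with $j\ge0$, take a maximal subset of $U$ with pairwise distances above $s/8$. For each pair in this net at distance at most $3s$, add to $J$ a column attaining that distance. The net has at most $C\ell(R/s)^D$ points, each with at most $C\ell$ partners. Summing over $s$ bounds $|J|$.

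If $s<\|u-u'\|\le2s$, the net points nearest to $u$ and $u'$ form one of these pairs. At their column, $|u_y-u_y'|\ge\|u-u'\|-s/2\ge\|u-u'\|/2$. ∎

**Step 3. Search.** Use the scales (4) with $k=\min\{K,P^{1/(1-\theta)}\}$, taking $k=K$ when $T=1$. Then $\rho_1\le1$ and $B\le\Gamma_TP$.

In round 1, probe every column in every cube at scale $\rho_1$. If $k=K$, this costs at most $C\ell B$ by (5). Otherwise $\rho_1=1$, and we use the estimate 0 at no cost.

Fix $x$. For $u\in\mathcal C$, let $g_t(u)$ be the maximum of

$$\big(|u_y-\text{estimate}|-\text{scale}\big)_+$$

over the search probes of cubes containing $x$ in rounds $1,\dots,t$. On $\mathcal G$,

$$g_1(u)\le\dots\le g_T(u)\le\|u-a_x\|.$$

Set $U_0=\mathcal C$ and $U_t=\{u\in\mathcal C:g_t(u)\le\rho_t\}$. These sets are nested. In round $t\ge2$, apply Lemma 7 to $U_{t-1}$ with $R=8\rho_{t-1}$ and $r=\rho_t$. Probe the resulting columns at scale $\rho_t$ in the cube containing $x$.

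For $u,u'\in U_{t-1}$, each column probed in round $t$ has $|u_y-u_y'|\le g_t(u)+g_t(u')+2\rho_t$. Therefore

$$\|u-u'\|\le2g_t(u)+2g_t(u')+4\rho_t.\tag{7}$$

This also holds for $t=1$. It gives $\operatorname{diam}U_t\le8\rho_t$, which justifies the next use of Lemma 7 by induction.

The set $U_{t-1}$ is common to all prompts in a $\rho_{t-1}$-cube. By (5), round $t\ge2$ therefore costs at most

$$C\rho_t^{-D'}\cdot\ell^2(\rho_{t-1}/\rho_t)^D\cdot\ell\rho_t^{-2}=C\ell^3B.$$

Since $T\le C\ell$, the total cost is as claimed.

**Step 4. Form the partition.** Let $\tau(x)$ minimise $g_T$ over all of $\mathcal C$, and let $u^*\in\mathcal C$ be nearest to $a_x$. Both have $g_T\le h_x$.

Let $t$ be the first index with $\rho_t<h_x$, or $t=T$ if there is none. Then $\tau(x),u^*\in U_{t-1}$, and (7) gives

$$\|a_x-\tau(x)\|\le5h_x+4\rho_t\le9h_x+4\varepsilon.$$

Take $\Pi$ to be the level sets of $\tau$, and apply (6). ∎

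### A.2 Proof of Proposition 2

Let $\mathcal X_\varepsilon$ be the representatives of the $\varepsilon$-cubes. With one round, probe all their columns at scale $\varepsilon$ and let $\mathcal W$ consist of the estimated rows. This has the stated cost, size and accuracy.

With two rounds, draw a list $J_s$ of $\lceil C\ell s^2/\varepsilon^2\rceil$ independent uniform columns for each $s\in\mathcal S$. In round 1, probe $J_s$ in every cube at scale $s/4$. The cost is at most $C\ell^2\varepsilon^{-2}\sum_ss^{-D'}\le C\ell^2P$. Call $x,x'\in\mathcal X_\varepsilon$ *similar* if, for every $s$, these estimates differ by at most $s$ on $J_s$.

By a union bound, the following holds with probability at least $1-\varepsilon^2/2$, for all such pairs and all $s$. If more than an $\varepsilon^2/s^2$ fraction of columns have $|a_{xy}-a_{x'y}|>2s$, then $J_s$ contains one of them. On this event and $\mathcal G$, similar prompts satisfy

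$$\|a_x-a_{x'}\|_2^2\le4\varepsilon^2+\sum_{s\in\mathcal S}16s^2\cdot\frac{\varepsilon^2}{s^2}\le C\ell\varepsilon^2.$$

On $\mathcal G$, prompts with $\|a_x-a_{x'}\|\le\varepsilon/2$ are similar. By the packing bound, a maximal pairwise dissimilar subset of $\mathcal X_\varepsilon$ has at most $C\varepsilon^{-D}$ members. In round 2, probe all their columns at scale $\varepsilon$, at cost $C\ell KA$, and let $\mathcal W$ consist of the estimated rows.

Every proxy row is within $\varepsilon$ of the row of a representative, and every representative is similar to a selected one. The bound on $\eta_{\mathcal W}$ follows. ∎

### A.3 Proof of Proposition 3

Fix an $\varepsilon$-net of at most $M$ proxy rows. Assign to each net point a nearest element of $\mathcal W$ in $\|\cdot\|_2$.

For a cell $I$ with minimising centre $u$, choose $x^*\in I$ minimising $\|a_{x^*}-u\|$. By (3), every $x\in I$ has $\|b_x-b_{x^*}\|\le8L\|a_x-u\|$. By Condition 2, $b_{x^*}$ is within $\varepsilon$ of a net point. Give the cell that point's dictionary element. The resulting $f^*\in\mathcal F$ has

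$$\mathcal E(f^*)\le C(\varepsilon^2+\eta_\Pi^2+\eta_{\mathcal W}^2).$$

Let $Z_f$ be the loss of $f$ minus the loss of $b$ on one comparison, so $\mathbb EZ_f=\mathcal E(f)$. The logistic loss is 1-Lipschitz and all logits lie in $[-2,2]$. Hence $|Z_f|\le4$ and, by (2), $\mathbb EZ_f^2\le C\mathcal E(f)$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ all the empirical means satisfy

$$|\bar Z_f-\mathcal E(f)|\le\tfrac12\mathcal E(f)+C(\log(2|\mathcal F|)+z)/n.$$

On this event, $\mathcal E(\hat f)\le3\mathcal E(f^*)+C(\log(2|\mathcal F|)+z)/n$. Integrate over $z$ and use $|\mathcal F|\le|\mathcal W|^MM^{|\Pi|}$. ∎

## B Lower Bound Constructions

Reserve column 1 and $D$ *spare* columns. Among the other columns, choose a *dense block* $Y_0$ and a disjoint *pool*, each of size $\lfloor K/4\rfloor$. The rows of both policies will vanish outside these two sets.

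### B.1 Two Reductions

**Lemma 8** (Admissibility). *Let $\mathcal R\subset[0,1]^K$ be a finite set of such rows. Suppose $v:\mathcal R\to[0,1]^D$ satisfies*

$$\|u-u'\|/6\le\|v(u)-v(u')\|\le6\|u-u'\|.$$

*Let $x\mapsto a_x$ be an 18-Lipschitz map onto $\mathcal R$, and let $b_x=\psi(a_x)$ for an isometric permutation $\psi$ of $\mathcal R$. Then the pair is admissible, with a decoder depending only on $\mathcal R$ and $v$.*

*Proof.* Conditions 1 and 2 hold because $\psi$ is a permutation and $a$ is onto. Condition 4 and the Lipschitz requirement on $\tilde\pi$ follow from (1).

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Applying this coordinatewise, extend $v^{-1}$ and $v$ to 6-Lipschitz maps $F:\mathbb R^D\to\mathbb R^K$ and $G:\mathbb R^K\to\mathbb R^D$. We take $F$ to be zero on the reserved columns.

Define $\Phi(w)$ by writing $w-G(F(w))$ into the spare columns of $F(w)$. Then $\Phi(v(u))=u$, and $\Phi$ is 37-Lipschitz. The identity $w=(w-G(F(w)))+G(F(w))$ gives $\|w-w'\|\le7\|\Phi(w)-\Phi(w')\|$. By (1), the decoder with rows $\Phi$ satisfies Condition 3 with constant 74. ∎

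Each construction draws an instance from auxiliary randomness $H$ and independent uniform bits $\omega_1,\dots,\omega_m$. It has a scale $\delta\le1$ and the following *separation property*. Given $H$, there are disjoint sets $Z_1,\dots,Z_m$ of triples $(x,y,y')$, each of probability at least $1/(32m)$, such that $b_{xy}-b_{xy'}=\delta\omega_j$ on $Z_j$.

**Lemma 9** (Testing). *There is an absolute constant $\Lambda\ge3$ such that the following holds for $\delta=\Lambda\varepsilon$. Suppose a protocol has average risk at most $\varepsilon^2$ on a family with the separation property.*

*(a) There are guesses $\hat\omega_j$, determined by its output and $Z_j$, with $m^{-1}\sum_j\Pr(\hat\omega_j\ne\omega_j)<1/8$.*

*(b) Suppose also that, given $H$, each query's logit depends on at most two bits, and flipping one bit changes it by at most $\delta$. Then the expected number of queries whose logit depends on some bit is at least $2m/\delta^2$.*

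*Proof.* Choose $\hat\omega_j$ so that $\sigma(\delta\hat\omega_j)$ is nearest to the mean predicted probability on $Z_j$. If the guess is wrong, that mean is at least $(\sigma(\delta)-1/2)/2\ge\delta/10$ from the truth. By (2) and Jensen's inequality,

$$\mathcal E\ge\frac{\delta^2}{1600\,m}\sum_j\mathbf 1\{\hat\omega_j\ne\omega_j\}.$$

Taking $\Lambda=120$ proves (a).

Let $I$ be the expected number of queries in (b). Consider the KL divergence between the transcript laws before and after flipping bit $j$. By the chain rule and (2), its average over $H,\omega,j$ is at most $\delta^2I/(4m)$. If this were at most $1/2$, Pinsker's and Jensen's inequalities would bound the average total variation by $1/2$. The average guessing error would then be at least $1/4$, contradicting (a). ∎

From now on, $\delta=\Lambda\varepsilon$.

### B.2 The Adapter and the Decoder

Let $q=\lfloor1/(2\delta)\rfloor$, and give $\mathcal X=\delta\{0,\dots,2q-1\}^{D'}$ the uniform distribution. The *site* of $x=\delta z$ is $i=(\lfloor z_1/2\rfloor,\dots,\lfloor z_D/2\rfloor)$. Each site contains $N=(2q)^{D'}/q^D\ge2$ prompts.

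Both constructions use two rows $u(i,0),u(i,1)$ per site. The row $u(i,0)$ has $2\delta i$ in the first $D$ pool columns and zeros elsewhere. The row $u(i,1)$ adds $\delta$ on a nonempty set of other columns.

Rows at different sites are at distance $2\delta\|i-i'\|$, and the two rows at one site are at distance $\delta$. Swapping rows within any set of sites is therefore an isometry. Any assignment giving each prompt a row of its site is 2-Lipschitz. If both rows occur at each site, Lemma 8 applies with $v(u(i,e))=2\delta i+e\delta\mathbf e_1$.

**Adapter.** Let $u(i,1)$ add $\delta$ on $Y_0$. Set $a_x=u(i,z_1\bmod2)$, and let $\psi$ swap the rows at site $i$ exactly when $\omega_i=1$.

For $Z_i$, take the prompts at site $i$ with even $z_1$, together with $y\in Y_0$ and $y'$ outside the dense block and pool. The separation property holds with $m=q^D$. Only expert queries depend on the bits, so Lemma 9(b) gives

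$$n\ge cA.\tag{8}$$

The decoder is fixed throughout this family.

**Decoder.** Let $u(i,1)$ add $\delta$ on pool column $D+1$ and $\delta\omega_{i,y}$ on each $y\in Y_0$. Let $H$ select one uniformly random *special* prompt at each site. The proxy uses $u(i,1)$ there and $u(i,0)$ at the other prompts. The adapter swaps the two rows at every site.

For $Z_{i,y}$, take the nonspecial prompts at site $i$, the column $y$, and $y'$ outside the dense block and pool. The separation property holds with $m=q^D|Y_0|$.

A proxy query depends on the bits only if its prompt is special. With one round, the queries are independent of $H$, so at most $\tilde n/N$ of them are special in expectation. Since $N\ge cP/A$, Lemma 9(b) gives

$$n+\tilde n\ge cKA\quad\text{for all }T,\qquad n+\tilde nA/P\ge cKA\quad\text{for }T=1.\tag{9}$$

### B.3 The Encoder

Fix a depth $T$ and positive integers $q_2,\dots,q_T$. Set $r_T=\delta$ and $r_{t-1}=2q_tr_t$. Assume that

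$$r_1\le1/3,\qquad DT(q_2\cdots q_T)^D\le\lfloor K/4\rfloor,\tag{10}$$

and put $q_1=\lfloor1/(3r_1)\rfloor$.

**Rows.** A *label* consists of letters $\xi_t\in\{0,\dots,q_{t+1}-1\}^D$, for $1\le t<T$, and two bits $e,e'$. For $1\le t\le T$, give each word $(\xi_1,\dots,\xi_{t-1})$ its own block of $D$ pool columns. We say that this block has *level* $t$. The blocks fit by (10). Rotate the entire pool by a uniformly random cyclic shift $\xi_0$.

The row $u(\xi;e,e')$ is zero except for the following entries.

- For $t<T$, the block of $(\xi_1,\dots,\xi_{t-1})$ contains $r_{t+1}\xi_t$.
- The first column in the block of $(\xi_1,\dots,\xi_{T-1})$ contains $\delta e$.
- Every column of $Y_0$ contains $\delta e'$.

Thus each block on the path tells the learner which block to read next. Entries of level $t$ lie in $[0,r_t]$. Define

$$v(u(\xi;e,e'))=\sum_{t=1}^{T-1}r_{t+1}\xi_t+\frac\delta6(e+2e')\mathbf e_1.$$

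By backward induction, the terms following $r_{t+1}\xi_t$ sum to a point of $[0,r_{t+1}/2]^D$, and $v\in[0,r_1/2]^D$.

Suppose two labels first differ at letter $t$, and let $j=\|\xi_t-\xi_t'\|\ge1$. Their rows are at distance exactly $jr_{t+1}$. Their images under $v$ are at distance between $jr_{t+1}/2$ and $3jr_{t+1}/2$. If the labels differ only in their bits, the row distance is $\delta$ and the distance under $v$ lies in $[\delta/6,\delta/2]$. Hence $v$ is as required by Lemma 8, and the map $\psi$ that exchanges $e$ and $e'$ is an isometry.

**Prompts.** Form a tree whose depth-$t$ nodes are the words $(z_1,\dots,z_t)$ with $z_s\in\{0,\dots,q_s-1\}^{D'}$. Place each leaf at $x=\sum_tr_tz_t\in[0,1/3]^{D'}$. The number of depth-$t$ nodes is

$$N_t=(q_1\cdots q_t)^{D'}\ge(3\cdot2^tr_t)^{-D'}.\tag{11}$$

For $1\le t<T$, attach an independent uniform letter $\xi_t$ to each depth-$t$ node. Attach an independent uniform bit $\omega_x$ to each leaf. With $\xi(x)$ denoting the letters on the path to $x$, set

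$$a_x=u(\xi(x);\omega_x,0),\qquad b_x=u(\xi(x);0,\omega_x).$$

To make $a$ onto, add one *catalogue* prompt for each label. Place it at $\frac23\mathbf 1+\frac13(v,0)\in[2/3,1]^{D'}$. Its proxy row is that label's row, and its true row is the image under $\psi$. These locations are deterministic. The leaves share mass $1/2$ equally, and the catalogue prompts share the remainder.

Two leaves that first differ at $z_t$ are at distance at least $r_t/2$. Their proxy rows agree on levels less than $t$, so they differ by at most $r_t$. The map $a$ is 18-Lipschitz on the catalogue, and 3-Lipschitz between a leaf and a catalogue prompt. By Lemma 8, the pair is admissible.

For $Z_x$, take the leaf $x$, with $y\in Y_0$ and $y'$ outside the dense block and pool. The separation property holds with $m=N_T$.

**Depth one.** Take depth one and fix $\xi_0$, which also fixes the decoder. A proxy query depends on a bit only if it involves one particular column. An i.i.d. query does so with probability at most $2/K$. For protocols with any number of rounds, Lemma 9(b) and (11) give

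$$n+\tilde n\ge cP,\qquad\text{and}\qquad n+\tilde n/K\ge cP\ \text{ for i.i.d. proxy queries}.\tag{12}$$

The next lemma handles general depth. It makes precise that a protocol with a small budget advances by only one level per round.

**Lemma 10** (One level per round). *Let $w_1=r_1^2/K$, and let $w_t=r_t^2/q_t^D$ for $t\ge2$. If a $T$-round protocol has average risk at most $\varepsilon^2$ on the depth-$T$ family, then*

$$\kappa:=(n+\tilde n)\max_t\frac{w_t}{N_t}+\frac{n\delta^2}{N_T}\ge c,$$

*with $c$ independent of $T$. If the first round is empty, we may omit $t=1$ from the maximum and take $\xi_0$ to be fixed and known.*

*Proof.* **Step 1. Limit the attention paid to one leaf.** For a leaf $x$, let $X_t$ be the set of leaves sharing its depth-$t$ ancestor. Define the *load* of $x$ as

$$\sum_tw_t\,\#\{\text{round-}t\text{ queries to either rater at prompts in }X_t\}+\delta^2\,\#\{\text{expert queries at }x\}.$$

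A round-$t$ query contributes to the first sum for at most a $1/N_t$ fraction of leaves. On every run, the average load is therefore at most $\kappa$.

Let $\alpha>0$ be a small constant. For fixed $x$, modify the protocol so that it halts before any batch that would take the load of $x$ above $\alpha$. If it halts, it guesses $\omega_x=0$. Otherwise it uses the guess from Lemma 9(a).

Let $H'$ contain the protocol's seed, the shift, all letters, and all bits except $\omega_x$. Let $\mathbb P_e$ be the joint law of $H'$ and the modified transcript, given $\omega_x=e$.

**Step 2. Introduce a reference experiment.** Define $\mathbb Q$ using the same law of $H'$ and the same modified protocol, but altered raters.

- In round $t$, at prompts in $X_t$, both raters replace all entries of level at least $t$ by zero.
- At $x$, the expert also replaces the dense block by zero in every round.

All other entries are unchanged. The bit $\omega_x$ is always erased, so $\mathbb Q$ does not depend on it.

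Write $\xi_1,\dots,\xi_{T-1}$ for the letters on the path to $x$. The letter $\xi_j$ affects only rows in $X_j$, and only entries of level at least $j$. In any round $s\le j$, these entries are erased, because $X_j\subset X_s$.

Consequently, under $\mathbb Q$, the variable $\xi_{t-1}$ is uniform conditionally on the rest of $H'$ and the answers before round $t$. This also holds for the shift $\xi_0$, since there are no answers before round 1. The same conditioning determines the round-$t$ queries and whether the protocol halts.

**Step 3. Bound the erased signal.** Condition in this way, and consider a round-$t$ query at a prompt in $X_t$. For either queried column $y$, let $\zeta_y$ be the erased pool entry, or zero if there is none.

For $t\ge2$, we have $|\zeta_y|\le r_t$. Moreover, $\zeta_y\ne0$ requires the word that owns column $y$ to have $\xi_{t-1}$ as its $(t-1)$-st letter. This has conditional probability at most $q_t^{-D}$. Thus the conditional mean of $\zeta_y^2$ is at most $w_t$.

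For $t=1$, the squared pool entries of a row sum to at most $D\sum_sr_s^2\le2Dr_1^2$. Averaging over the shift bounds the conditional mean of $\zeta_y^2$ by $2Dr_1^2/\lfloor K/4\rfloor\le Cw_1$. This is the only use of the random shift.

Erasing the dense block changes only expert logits at $x$, each by at most $\delta$. The chain rule and (2) now give

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_e)\le C\,\mathbb E_{\mathbb Q}[\text{load of }x]\le C\alpha\qquad(e=0,1).$$

**Step 4. Remove the modification.** Choose $\alpha$ so that Pinsker's inequality gives $\mathrm{TV}(\mathbb Q,\mathbb P_e)\le1/4$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, so the modified protocol guesses $\omega_x$ incorrectly with probability at least $1/4$.

With the actual raters, the original and modified protocols agree unless the original load of $x$ exceeds $\alpha$. On every run, this happens for at most a $\kappa/\alpha$ fraction of leaves. The original average guessing error is therefore at least $1/4-\kappa/\alpha$. Lemma 9(a) forces $\kappa>\alpha/8$. ∎

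**Choice of parameters.** Given the scales (4), set $q_t=\lfloor\rho_{t-1}/\rho_t\rfloor$ for $t\ge2$. Then

$$q_t\ge\frac{\rho_{t-1}}{2\rho_t},\qquad r_t\le2^T\Lambda\rho_t.\tag{13}$$

By (5), (11) and (13), we have $w_t/N_t\le C^T/B$ for $t\ge2$. The same bound holds for $t=1$ when $k=K$. Also, $\delta^2/N_T\le C^T/P$ and $B\ge P$. Provided (10) holds, and either $k=K$ or the first round is empty, Lemma 10 yields

$$n/P+\tilde n/B\ge c^T.\tag{14}$$

## C Proofs of the Main Theorems

### C.1 Proof of Theorem 4

**Sufficiency.** First suppose the requirements hold with $\lambda=C\ell^4$. Choose the components as follows.

- If $n\ge\lambda P$, let $\Pi$ be the partition into $\varepsilon$-cubes. Then $\eta_\Pi\le\varepsilon$ and $|\Pi|\le C\varepsilon^2P$. Otherwise use Proposition 1.
- If $n\ge\lambda KA$, let $\mathcal W=(\varepsilon\mathbb Z\cap[-1,1])^K$. Then $\eta_{\mathcal W}\le\varepsilon$ and $\log|\mathcal W|\le CK\ell$. Otherwise use Proposition 2.

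We check that the proxy budget suffices. Requirements 2 and 3 give $\max\{n,\tilde n\}\ge\lambda\max\{P,KA\}$. If either proposition is used, then $n$ is below this bound, so $\tilde n\ge\lambda\max\{P,KA\}$. In addition, $\tilde n\ge\lambda\Gamma_TP$ when Proposition 1 is used, and $\tilde n\ge\lambda F_T$ when Proposition 2 is used. The procedures are therefore affordable, and they can run in parallel.

In each case, on the good events,

$$1+|\Pi|\log M+M\log|\mathcal W|\le Cn\varepsilon^2,$$

where we use $n\ge\lambda A$ for the learned components. Outside these events, the loss is at most 1. Proposition 3 gives risk at most $C\ell\varepsilon^2$.

Now run the procedure with $\varepsilon/(C\ell)$ in place of $\varepsilon$. This brings the risk below $\varepsilon^2$ and multiplies the required budgets by at most $C\ell^C$.

**Necessity.** Requirements 1 and 3 follow from (8) and (9). For requirement 2, there are three cases.

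*Case 1: $T\ge T_0$.* Here $\Gamma_T\le2$, so (12) suffices.

*Case 2: $\Gamma_TP\le KA$.* Here (9) gives $n+\tilde n\ge c\Gamma_TP$, which suffices.

*Case 3: $T<T_0$ and $\Gamma_TP>KA$.* Take $k=K$, so that $B=\Gamma_TP$. It remains to check (10).

If $T=1$, then $r_1=\delta\le1/3$. If $T\ge2$, then $K^{1-\gamma}\le K/\Gamma_T\le P$, and hence $2^T\le(\log K)^C\le(C\log(1/\varepsilon))^C$. By (5), $\rho_1^{D'+2}=K/B<1/A$. Thus (13) gives $r_1\le1/3$ for $\varepsilon\le\varepsilon_0$.

Finally, $(q_2\cdots q_T)^D\le(\rho_1/\varepsilon)^D\le K^{D/(D'+2)}$. Since $D\le D'$ and $T\le C\log\log K$, the blocks fit for $K\ge K_0$. Requirement 2 follows from (14). ∎

### C.2 Proof of Theorem 6

Let $T_1\le C\log\log(1/\varepsilon)$ be the least $T$ with $P^{1/(1-\gamma^T)}\le2P$. For larger $T$, we use only $T_1$ rounds for sufficiency, and (8) and (12) for necessity. Assume therefore that $T\le T_1$. We use $T+1$ scales in (4), so that $\theta=\gamma^T<1/2$.

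**Sufficiency.** Among the rows of $\phi(\mathcal V)$ that lie in $[-1,1]^K$, choose a maximal set with pairwise distances above $\varepsilon$. Use it as both $\mathcal C$ and $\mathcal W$. It costs no queries, has at most $C\varepsilon^{-D}$ elements, and satisfies the packing bound. Moreover, $h_x\le\varepsilon$ and $\eta_{\mathcal W}\le\varepsilon$.

If $n\ge\lambda P$, use the partition into $\varepsilon$-cubes. Otherwise run Steps 2–4 of Appendix A.1 with $k=P^{1/(1-\theta)}$. Then $\rho_1=1$, so the first round makes no queries. The other $T$ rounds each cost $B=P^{1/(1-\theta)}$, up to logarithms.

The number of probes is polynomial in $1/\varepsilon$ and independent of $K$. We may therefore replace $\ell$ by $\log(1/\varepsilon)$ throughout. Apply Proposition 3 and rescale $\varepsilon$ as before.

**Necessity.** The bound (8) uses a fixed decoder, so it still applies. For the second requirement, regard the protocol as having $T+1$ rounds, of which the first is empty. Use the depth-$(T+1)$ family with a fixed shift. Its decoder and its adapter are the same in every instance.

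Put $\mu=(3\Lambda2^{T+1})^{-1}$, which exceeds $\varepsilon$ for $\varepsilon\le\varepsilon_0$. Take $k=(\mu^{D'+2}P)^{1/(1-\theta)}\ge1$. Then $\rho_1=\mu$, so $r_1\le1/3$ by (13). Since $q_2\cdots q_{T+1}=r_1/(2^T\delta)$,

$$D(T+1)(q_2\cdots q_{T+1})^D\le\frac{D(T+1)}{(3\Lambda2^T)^D}\,\varepsilon^{-D}\le K/8.$$

Thus (10) holds. Finally,

$$B=k^\theta P=\mu^{(D'+2)\theta/(1-\theta)}P^{1/(1-\theta)}\ge c^TP^{1/(1-\gamma^T)},$$

and (14) gives the second requirement. The claim about i.i.d. proxy queries follows from (12). ∎
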